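# On the Limit Law of Distributed Gradient Methods Under Random Quantization

Claude

*Autonomous unpublished manuscript*

***Abstract*—The distributed two-time-scale stochastic gradient method uses a gradient step $\alpha_k$ and a consensus step $\beta_k$. Its standard error bounds contain a quantization term of order $\beta_k^2/\alpha_k$. We ask what the method does when this ratio tends to infinity. We prove that the agents lock onto a common point of the quantization grid, which converges in distribution to the invariant law of an explicit Markov chain. This law depends neither on the graph nor on the gradient noise. The step sizes enter only through $\kappa=\lim\alpha_k\beta_k^{-2}\ln(1/\beta_k)$. For heterogeneous objectives and grid spacing $\Delta$, the mean-square error of the law has order $\Delta$ if $\kappa=0$ and is $\mathcal O(\Delta^2)$ if $\kappa>0$. We also obtain a necessary and sufficient condition on regular step sizes for convergence to the minimizer.**

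***Index Terms*—Distributed optimization, random quantization, two-time-scale stochastic approximation, Markov chains.**

## I. Introduction

This letter concerns $N$ agents that cooperate over a graph to solve

$$\min_{x\in\mathbb R^d} f(x)\triangleq\frac1N\sum_{i=1}^N f^i(x),\tag{1}$$

where agent $i$ can sample gradients of $f^i$ alone. We denote the solution by $x^\star$.

In the distributed consensus stochastic gradient (**DCSG**) method of [1]–[3], each agent transmits its estimate after rounding it at random to a grid of spacing $\Delta$. It mixes the received values with weight $\beta_k$ and takes a gradient step of size $\alpha_k$. Rounding adds a variance of order up to $\beta_k^2\Delta^2$ to the network average at each iteration, while the gradient contracts the error at a rate of order $\alpha_k$. The usual design rule is therefore $\beta_k^2/\alpha_k\to0$.

*What does the method compute when $\beta_k^2/\alpha_k\to\infty$?* If the rounding errors were independent additive noise, the variance of the iterates would diverge. However, random rounding makes no error at a grid point, so the noise can drive the network to states where it nearly vanishes.

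**Main Contribution:** We answer this question for smooth local objectives with a strongly convex average, in any dimension and on any connected graph. Two ratios govern the answer:

$$\theta_k=\frac{\alpha_k}{\beta_k^2},\qquad \kappa_k=\theta_k\ln\frac1{\beta_k}.\tag{2}$$

Theorem 1 identifies the limit law when $\theta_k\to0$, for every limit $\kappa\in[0,\infty]$ of $\kappa_k$. If $\kappa=0$, each agent moves the whole network along its own negative gradient, even when this increases $f$. If $\kappa=\infty$, all moves against $-\nabla f$ disappear. For a separable quadratic $f$, the limit is then exactly the random rounding of $x^\star$. A closed formula interpolates between these cases. Theorem 2 characterizes convergence to $x^\star$.

### A. Related Work

The two-time-scale method was analyzed in [2], [3]. Dutta and Doan [1] proved an $\mathcal O(1/k)$ rate when the local objectives share a minimizer. Related results treat constant steps [4], [5], almost sure convergence [6], and multistage schedules [7]. These works control the communication error by an upper bound on its variance. Their guarantees of exact convergence require $\beta_k^2$ to be small relative to $\alpha_k$.

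Without gradients, randomly quantized averaging is known to end at a random grid point [8], [9]. Bo and Wang [10] alternate between two grids to keep the rounding noise from vanishing.

The closest result is due to Li et al. [11, Th. 5]. They show that centralized SGD with rounded weights has a small-step stationary law described by a chain on the grid. They also bound its error floor by a multiple of $\Delta$. Our chain for $\kappa=0$ has the same form as theirs, with a random agent in place of a random sample. Kim and Park [12] study hitting times of centralized rounded gradient descent. Both works have one step size, and their iterates are stored on the grid. Here the iterates are real valued, and the new behavior comes from the second step size. To our knowledge, the threshold in $\kappa$, the interpolating law, and the criterion of Theorem 2 are new.

Our interpretation borrows from rare-mutation limits in population models, where a logarithmic separation condition also leads to a jump process [13]. One of our test functions uses the smoothing of Yamada and Watanabe [14].

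### B. Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $t^\pm=\max\{\pm t,0\}$, applied entrywise to vectors. The indices $i,k,l$ refer to agents, iterations, and coordinates. The $l$-th unit vector is $e_l$, and $\mathbf W=\mathbf I-\frac1N\mathbf 1\mathbf 1^T$. The constant $C$ may change from line to line.

**Random Quantization.** For $t=(j+p)\Delta$ with $j\in\mathbb Z$ and $p\in[0,1)$, let $\mathcal Q(t)$ equal $(j+1)\Delta$ with probability $p$ and $j\Delta$ otherwise. Then

$$\mathbb E[\mathcal Q(t)^\pm]=t^\pm,\qquad \operatorname{Var}\mathcal Q(t)=v(t)\triangleq\Delta^2p(1-p).\tag{3}$$

Vectors are rounded coordinatewise. We use the whole grid $\Delta\mathbb Z$. Up to a translation, this is the finite-bit quantizer of [1] as long as the iterates stay in its range, as they do in Section V.

## II. The Two-Time-Scale Method With Random Quantization

Let $\mathbf A=[a_{ij}]$ be the weight matrix of the graph. We study the method of [1] without modification.

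**Algorithm 1** DCSG Under Random Quantization

Each agent $i$ starts from a deterministic $x_0^i$. For $k\ge0$, it sends $q_k^i=\mathcal Q(x_k^i)$ to its neighbors, draws a gradient sample $g_k^i$, and sets

$$x_{k+1}^i=(1-\beta_k)x_k^i+\beta_k\sum_j a_{ij}q_k^j-\alpha_kg_k^i.\tag{4}$$

A bar denotes an average over agents. The matrix $\mathbf X_k$ has rows $(x_k^i)^T$, and $\mathbf Y_k=\mathbf W\mathbf X_k$. We write $\mathbb E_k$ for expectation given the history before $q_k^i$ and $g_k^i$ are drawn.

## III. Technical Assumptions and Preliminaries

The following assumptions are in force throughout.

*Assumption 1:* Each $\nabla f^i$ is $L$-Lipschitz.

*Assumption 2:* The function $f$ is $\mu$-strongly convex, with $\mu>0$.

*Assumption 3:* We have $\mathbb E_k g_k^i=\nabla f^i(x_k^i)$ and $\mathbb E_k\|g_k^i-\nabla f^i(x_k^i)\|^2\le\sigma^2$. Given the history, the $Nd$ roundings are independent of each other and of the gradient samples.

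*Assumption 4:* The matrix $\mathbf A$ is nonnegative and doubly stochastic, with second singular value $\sigma_2<1$.

*Assumption 5:* The step sizes are deterministic, lie in $(0,1]$, and satisfy $\beta_k\to0$, $\alpha_k/\beta_k\to0$, and $\sum_k\alpha_k=\infty$. Both $\alpha_{k+1}/\alpha_k$ and $\beta_{k+1}/\beta_k$ equal $1+\mathcal O(\alpha_k)$. The limits $\theta_\infty=\lim\theta_k$ and $\kappa=\lim\kappa_k$ exist in $[0,\infty]$.

*Remark 1:* Assumption 5 covers $\alpha_k\propto k^{-a}$ and $\beta_k\propto k^{-p}(\ln k)^s$ for $0<p<a\le1$ and $s\in\mathbb R$. The local objectives need not be convex or share a minimizer.

Averaging (4) gives

$$\bar x_{k+1}=\bar x_k+\beta_k(\bar q_k-\bar x_k)-\alpha_k\bar g_k.\tag{5}$$

We separate messages from gradients by writing $x_k^i=u_k^i+w_k^i$, where $w_0^i=0$ and

$$u_{k+1}^i=(1-\beta_k)u_k^i+\beta_k\sum_ja_{ij}q_k^j,\qquad w_{k+1}^i=(1-\beta_k)w_k^i-\alpha_kg_k^i.\tag{6}$$

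Let $Z_k$ be the grid point nearest to $\bar x_k$, with a fixed rule for ties. All lemmas are proved in the Appendix.

*Lemma 1:* The following hold.

(a) $\sup_k\mathbb E\|\mathbf X_k\|^2<\infty$ and $\mathbb E\|\mathbf Y_k\|^2\to0$.

(b) If $\theta_\infty=0$, then $\mathbb E\|x_k^i-Z_k\|^2\to0$.

(c) $\mathbb E\|(\beta_k/\alpha_k)w_k^i+\nabla f^i(\bar x_k)\|^2\to0$.

We next define the limiting chain. As functions of $z\in\Delta\mathbb Z^d$, let

$$b_l=-\partial_lf,\qquad m_l^\pm=\frac1N\sum_i(-\partial_lf^i)^\pm,\qquad h_l=\min\{m_l^+,m_l^-\}.$$

Thus $b_l=m_l^+-m_l^-$, and $h_l>0$ exactly when two agents pull coordinate $l$ in opposite directions. Put $K=2N\kappa/\Delta$ and

$$c_l=\frac{h_l}{e^{2K|b_l|}+h_l\int_0^{2K}e^{t|b_l|}\,dt},\tag{7}$$

with $c_l=0$ if $\kappa=\infty$. Let $\mathcal L$ generate the continuous-time chain with jumps

$$z\longrightarrow z\pm\Delta e_l\quad\text{at rate}\quad r_l^\pm(z)=\frac{b_l(z)^\pm+c_l(z)}{\Delta}.\tag{8}$$

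*Lemma 2:* The chain (8) is nonexplosive and has a unique invariant law $\pi_\kappa$. This law has finite fourth moments, and the chain converges to it from every state.

In the remaining lemmas we assume $\theta_\infty=0$ and $\Delta=1$. The substitution $f^i(x)\mapsto\Delta^{-2}f^i(\Delta x)$ reduces any spacing to $\Delta=1$ and respects (7) and (8).

Fix $T>0$. A *window* is an interval $\mathcal I=\{n,\dots,n'-1\}$ with $\sum_{k\in\mathcal I}\alpha_k\le T$. Limits are taken as $n\to\infty$, uniformly in $n'$. We abbreviate $\alpha_n,\beta_n,\theta_n$ to $\alpha,\beta,\theta$. By Assumption 5 and Lemma 1, on a window

$$\alpha_k\asymp\alpha,\qquad\beta_k\asymp\beta,\qquad|\mathcal I|\le C/\alpha,\qquad\mathbb E\|w_k^i\|^2\le C(\theta\beta)^2.\tag{9}$$

We write $\xi_k\simeq\xi_k'$, and call the difference *negligible*, if $\sum_{\mathcal I}\mathbb E|\xi_k-\xi_k'|\to0$. Events $E_k$ are *rare* if $\sum_{\mathcal I}\alpha_k\mathbb P(E_k)\to0$. By Cauchy–Schwarz, $\alpha_k\xi_k1_{E_k}\simeq0$ whenever $E_k$ is rare and $\xi_k$ is bounded in $L^2$.

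Fix a coordinate $l$ and a level $j\in\mathbb Z$. Let $\mathbf u_k,\mathbf x_k,\mathbf q_k\in\mathbb R^N$ list the agents' $l$-th coordinates of $u_k^i,x_k^i,q_k^i$, each reduced by $j$. Put $\mathbf w_k=\mathbf x_k-\mathbf u_k$ and

$$S_k^\pm=\tfrac1N\|\mathbf u_k^\pm\|_1,\qquad S_k=S_k^++S_k^-.$$

The network rests at level $j$, lies above it, or lies below it on the disjoint events

$$\Omega_k^0=\{S_k\le\theta^2\beta\},\qquad\Omega_k^\pm=\{S_k>\theta^2\beta,\ \pm\mathbf u_k\ge0,\ \pm\mathbf x_k\ge0\}.$$

*Lemma 3:* For each fixed $\lambda\ge1$, the event $\{\theta^2\beta<S_k\le\lambda\beta\}$ is rare. The complement of $\Omega_k^0\cup\Omega_k^+\cup\Omega_k^-$ is also rare.

If positive and negative terms did not cancel in (6), the next value of $S_k^\pm$ would be

$$\tilde S_k^\pm=(1-\beta_k)S_k^\pm+\tfrac{\beta_k}N\|\mathbf q_k^\pm\|_1.$$

By (3),

$$\delta_k\triangleq\mathbb E_k\tilde S_k^+-S_k^+=\tfrac{\beta_k}N\big(\|\mathbf x_k^+\|_1-\|\mathbf u_k^+\|_1\big),\qquad|\delta_k|\le\beta_k\|\mathbf w_k\|.\tag{10}$$

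*Lemma 4:* We have $S_{k+1}^+\simeq\tilde S_k^+$ and

$$\mathbb E_kS_{k+1}^+-S_k^+\simeq\delta_k\simeq\alpha_k\big(m_l^+(Z_k)1_{\Omega_k^0}+b_l(Z_k)1_{\Omega_k^+}\big).\tag{11}$$

The last lemma determines how time is divided among the three events. It is the source of the logarithm in (2).

*Lemma 5:* Fix $z\in\mathbb Z^d$ and take $j=z_l$. Write $b=b_l(z)$, $m^\pm=m_l^\pm(z)$, $\mathcal E(b)=\int_0^Ke^{tb}dt$, and

$$p^\bullet=\sum_{k\in\mathcal I}\alpha_k\,\mathbb P(Z_k=z,\ \Omega_k^\bullet),\qquad\bullet\in\{0,+,-\}.$$

For each sign with $\mathcal E(\pm b)<\infty$,

$$p^\pm=\mathcal E(\pm b)\,m^\pm p^0+o(1).\tag{12}$$

If $K=\infty$ and $b=0$, then $m^+p^0\to0$.

## IV. Main Results

We first identify the limit law for a general spacing $\Delta$.

*Theorem 1:* Suppose that $\beta_k^2/\alpha_k\to\infty$. Then, in distribution,

$$(x_k^1,\dots,x_k^N)\longrightarrow(Z,\dots,Z),\qquad Z\sim\pi_\kappa.$$

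Moreover, let $\mathcal R=\mathbb E\langle\nabla f(Z),Z-x^\star\rangle$, so that $\mathcal R/L\le\mathbb E\|Z-x^\star\|^2\le\mathcal R/\mu$.

(a) If $\kappa=0$, then as $\Delta\to0$,

$$\mathcal R=\frac{\Delta}{2N}\sum_{i=1}^N\|\nabla f^i(x^\star)\|_1+\mathcal O(\Delta^{3/2}).$$

(b) If $\kappa\in(0,\infty]$, then

$$\mathcal R\le\frac{d\Delta^2}4\Big(L+\frac2{N\kappa}\Big).$$

(c) If $\kappa=\infty$ and $f$ is quadratic with a diagonal Hessian, then $Z$ has the law of $\mathcal Q(x^\star)$.

*Remark 2:* Neither $\mathbf A$ nor $\sigma$ appears in $\pi_\kappa$. For convex local objectives, the leading coefficient in (a) vanishes exactly under the common-minimizer assumption of [1]. Otherwise, a schedule with $\kappa=0$ has a root-mean-square error of order $\sqrt\Delta$ in the limit law, so half of the bits of resolution are lost.

The mechanism can be described informally. At rest, agent $i$ sits at a distance of about $(\alpha_k/\beta_k)|\partial_lf^i|$ from the grid and occasionally transmits a neighboring level. This starts an excursion. Each of the roughly $\ln(1/\beta_k)$ scales between $\beta_k\Delta$ and $\Delta$ can occupy a fraction of order $\theta_k$ of the time. Hence $\kappa$ measures the time during which the average gradient acts on excursions.

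*Proof:* We prove the convergence with $\Delta=1$, in three steps.

*Step 1: An approximate evolution equation.* Let $F_{k,l}^+$ be the expression in parentheses on the right of (11), with the events taken at level $j=Z_{k,l}$. Put $F_{k,l}^-=F_{k,l}^+-b_l(Z_k)$.

For a fixed level $j$, Lemma 1 shows that, up to rare events, $Z_{k,l}>j$ implies $\Omega_k^+$ and $Z_{k,l}<j$ implies $\Omega_k^-$. Thus, for $\chi(t)=(t-j)^+$, equation (11) reads

$$\frac1N\sum_i\big(\mathbb E_k\chi(u_{k+1,l}^i)-\chi(u_{k,l}^i)\big)\simeq\alpha_k\sum_\pm F_{k,l}^\pm\big(\chi(Z_{k,l}\pm1)-\chi(Z_{k,l})\big).$$

Fix $z\in\mathbb Z^d$. Since $(1-|t|)^+=(t+1)^+-2t^++(t-1)^+$, this relation also applies to

$$H_{k,l}=\frac1N\sum_i\big(1-|u_{k,l}^i-z_l|\big)^+\in[0,1].\tag{13}$$

By Lemma 1 and (6), both $H_{k,l}$ and $\mathbb E_kH_{k+1,l}$ differ from $1\{Z_{k,l}=z_l\}$ by $o(1)$ in $L^2$. The coordinates are rounded independently, so $\mathbb E_k\prod_lH_{k+1,l}=\prod_l\mathbb E_kH_{k+1,l}$. We change one factor at a time, take expectations, and sum over the window to obtain

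$$\mathbb P(Z_{n'}=z)-\mathbb P(Z_n=z)=\sum_{k\in\mathcal I}\alpha_k\sum_{l,\pm}\mathbb E\big[F_{k,l}^\pm\big(1\{Z_k\pm e_l=z\}-1\{Z_k=z\}\big)\big]+o(1).\tag{14}$$

*Step 2: The rates.* We claim that, for every fixed $z$ and $l$,

$$\sum_{k\in\mathcal I}\alpha_k\mathbb E\big[F_{k,l}^\pm1\{Z_k=z\}\big]=r_l^\pm(z)\,p+o(1),\qquad p\triangleq\sum_{k\in\mathcal I}\alpha_k\mathbb P(Z_k=z).\tag{15}$$

Lemma 3 gives $p=p^0+p^++p^-+o(1)$. The two sums on the left are therefore $m^+p^0+bp^+$ and $m^-p^0-bp^-+o(1)$. Their difference is $bp$, and $r_l^+-r_l^-=b$. By symmetry, it suffices to treat the sign $+$ when $b\le0$. In that case $m^+=h\triangleq h_l(z)$, $m^-=h+|b|$, and $r_l^+=c_l$.

If $K<\infty$, then (12) yields

$$m^+p^0+bp^+=he^{-K|b|}p^0+o(1),\qquad p=\Big(e^{K|b|}+h\int_{-K}^Ke^{t|b|}dt\Big)p^0+o(1).$$

The ratio of the two coefficients is (7). If $K=\infty$ and $b<0$, then $\mathcal E(b)=1/|b|$, so $m^+p^0+bp^+\to0$. If $K=\infty$ and $b=0$, the last assertion of Lemma 5 gives the same conclusion. This proves (15).

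*Step 3: Passage to the limit.* Take any sequence $n'\to\infty$, and choose $n$ so that $\sum_{\mathcal I}\alpha_k\to T$. Index the laws of $Z_k$ by the time $t=\sum_{n\le s<k}\alpha_s$. By (14), (15), and the Arzelà–Ascoli theorem, a subsequence converges at each state, uniformly in $t$, to a solution of $\dot\nu_t=\nu_t\mathcal L$ on $[0,T]$. By Lemma 1(a), each $\nu_t$ is a probability law with second moment bounded independently of $T$.

Let $P_t$ be the semigroup of (8). Write the forward equation as

$$\nu_t(z)=e^{\mathcal L(z,z)t}\nu_0(z)+\int_0^te^{\mathcal L(z,z)(t-s)}\sum_{y\ne z}\nu_s(y)\mathcal L(y,z)\,ds.$$

Iterating it gives $\nu_t\ge\nu_0P_t$. Both sides have mass one, so they are equal. By Lemma 2 and the moment bound, $\nu_0P_T\to\pi_\kappa$ as $T\to\infty$, uniformly over the possible $\nu_0$. Every subsequential limit of the law of $Z_k$ is thus $\pi_\kappa$. Lemma 1(b) gives the joint convergence.

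It remains to prove (a)–(c), for general $\Delta$. The rates grow at most linearly and $\pi_\kappa$ has fourth moments. Hence $\mathcal L\|z-x^\star\|^2$ has mean zero under $\pi_\kappa$, which gives

$$\mathcal R=\frac\Delta2\,\mathbb E\|\nabla f(Z)\|_1+\Delta\sum_l\mathbb E\,c_l(Z).\tag{16}$$

If $\kappa=0$, then $c_l=h_l$, and (16) becomes $\mathcal R=\frac\Delta{2N}\sum_i\mathbb E\|\nabla f^i(Z)\|_1$. Replacing $Z$ by $x^\star$ changes this by at most $\frac{\Delta L}2\sqrt{d\mathcal R/\mu}$. This gives first $\mathcal R=\mathcal O(\Delta)$ and then (a).

If $\kappa>0$, then $c_l\le\Delta/(4N\kappa)$. Cocoercivity of $\nabla f$ bounds the first term of (16) by $\frac\Delta2\sqrt{dL\mathcal R}\le\mathcal R/2+dL\Delta^2/8$. This proves (b).

In case (c), the coordinates evolve independently, and coordinate $l$ only jumps in the direction of $x_l^\star=(j+p)\Delta$. It eventually stays in $\{j\Delta,(j+1)\Delta\}$, where its upward and downward rates are proportional to $p$ and $1-p$. ■

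The next theorem shows exactly when the rule $\beta_k^2/\alpha_k\to0$ can be relaxed.

*Theorem 2:* The iterates $x_k^i$ converge to $x^\star$ in probability if and only if at least one of the following holds:

(i) $\beta_k^2/\alpha_k\to0$;

(ii) $x^\star\in\Delta\mathbb Z^d$ and $\beta_k^2/\big(\alpha_k\ln(1/\beta_k)\big)\to0$;

(iii) $x^\star\in\Delta\mathbb Z^d$ and $\nabla f^i(x^\star)=0$ for all $i$.

*Remark 3:* The sufficiency of (i) follows from the standard argument and is included for completeness. The theorem says that placing the minimizer on the grid relaxes this condition by exactly one logarithm, unless all local gradients vanish there.

*Proof:* Take $\Delta=1$. By Lemma 1(a), it suffices to consider $\bar x_k$. If $\theta_\infty=\infty$, then (5) and strong convexity give

$$\mathbb E\|\bar x_{k+1}-x^\star\|^2\le(1-\mu\alpha_k)\mathbb E\|\bar x_k-x^\star\|^2+C\big(\alpha_k\mathbb E\|\mathbf Y_k\|^2+\alpha_k^2+\beta_k^2\big).$$

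The last term is $o(\alpha_k)$, so convergence follows.

If $\theta_\infty=0$, Theorem 1 and Lemma 2 show that convergence holds exactly when $x^\star$ is an absorbing state of (8). By (7), this is equivalent to (ii) or (iii).

Now let $0<\theta_\infty<\infty$, so that $\kappa=\infty$. We must show that convergence holds exactly when $x^\star\in\mathbb Z^d$. Put $D=1/(2N\theta_\infty)$. For a bounded $U$ with three bounded derivatives, Taylor's formula, (5), and Lemma 1(a) give

$$\mathbb EU(\bar x_{k+1})-\mathbb EU(\bar x_k)=\alpha_k\big(\mathbb E\,\mathcal AU(\bar x_k)+o(1)\big),\qquad\mathcal AU=-\langle\nabla f,\nabla U\rangle+D\sum_lv(x_l)\partial_l^2U.\tag{17}$$

Indeed, the Taylor errors have expectation $\mathcal O(\beta_k^3+\alpha_k\beta_k+\alpha_k^2)$, and $v$ is Lipschitz.

If $x^\star\notin\mathbb Z^d$, take $U$ smooth, compactly supported, and equal to $\|x-x^\star\|^2$ near $x^\star$. Then $\mathcal AU(x^\star)>0$. Convergence would force $\mathbb EU(\bar x_k)\to\infty$, which is impossible.

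If $x^\star\in\mathbb Z^d$, translate it to $0$. For $\epsilon>0$, choose a smooth, even, convex $\varphi$ with $\varphi(0)=0$, $\varphi'=1$ on $[\epsilon,\infty)$, and $|t|\varphi''(t)\le\epsilon$. This is possible because $\int_0^\epsilon dt/t=\infty$. Let $\tau=\mu/(2L\sqrt d)$, define $\lambda$ by $D(\lambda\tau^2-2)=\mu$, and set

$$\rho(x)=\|x\|^2+\tau\sum_l\varphi(x_l),\qquad U=1-e^{-\lambda\rho}.$$

For each $l$, either $|\partial_l\rho|\ge\tau$ or $v(x_l)\le\epsilon$. Therefore

$$\mathcal AU\le\lambda e^{-\lambda\rho}\Big(-2\mu\|x\|^2+\frac\mu2\|x\|-\mu\sum_lv(x_l)+C\epsilon\Big)\le-\lambda\mu\|x\|^2e^{-\lambda\rho}+C\epsilon,$$

with $C$ independent of $\epsilon$. The second inequality uses $\sum_lv(x_l)\ge\|x\|/2$ for $\|x\|\le1/2$.

Fix $\delta>0$, and note that $\rho\le\|x\|^2+\tau\sqrt d\|x\|$. If $\mathbb EU(\bar x_k)\ge\delta$, Lemma 1(a) places $\|\bar x_k\|$ in a compact subset of $(0,\infty)$ with probability at least $\delta/2$. This subset does not depend on $k$ or $\epsilon$. For small $\epsilon$ and large $k$, the increment in (17) is then at most a fixed negative multiple of $\alpha_k$. All increments tend to zero, so $\limsup_k\mathbb EU(\bar x_k)\le\delta$. Since $U\ge1-e^{-\lambda\|x\|^2}$ and $\delta$ is arbitrary, $\bar x_k\to0$ in probability. ■

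## V. An Example

Consider mean estimation, with $f^i(x)=\frac12\mathbb E\|x-\xi^i\|^2$ and $g_k^i=x_k^i-\xi_k^i$. Suppose that the data and the initial points lie in $[0,B\Delta]^d$ for an integer $B$, and that $\alpha_k+\beta_k\le1$. Then (4) is a convex combination of points of this box, so $B+1$ quantization levels per coordinate suffice.

Let $\alpha_k=1/k$ and $\beta_k=k^{-1/2}(\ln k)^s$ for large $k$. Then $\theta_k=(\ln k)^{-2s}$ and $\kappa_k\sim\frac12(\ln k)^{1-2s}$. The theorems give the following outcomes.

| Exponent | Behavior of the iterates |
|---|---|
| $s<0$ | Converge to $x^\star$ |
| $s=0$ | Converge to $x^\star$ if and only if it is a grid point |
| $0<s<1/2$ | Converge in law to $\mathcal Q(x^\star)$ |
| $s=1/2$ | Converge in law to $\pi_{1/2}$ |
| $s>1/2$ | Converge in law to $\pi_0$ |

For instance, let $d=1$, let a fraction $p$ of the agents observe $B\Delta$, and let the others observe $0$. For $\kappa=0$, the rates at $j\Delta$ are $p(B-j)$ upward and $(1-p)j$ downward. Thus $Z/\Delta$ is binomial with parameters $B$ and $p$, and its variance is $Bp(1-p)$. For $0<s<1/2$, the same network gives $Z/\Delta$ a variance of at most $1/4$.

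## VI. Concluding Remarks

We determined the limit of DCSG in the regime where its standard error bounds diverge, and we characterized convergence to the minimizer under Assumption 5. The results are asymptotic for fixed $N$, $d$, and $\Delta$, and the error estimates concern the limit law. We give no rate of approach to this law, and [12] suggests that it can be slow in high dimension. We also leave open the limit law when $0<\theta_\infty<\infty$ and $x^\star$ is off the grid.

## Appendix

We take $\Delta=1$. Then $v$ is $1$-Lipschitz and $\operatorname{dist}(t,\mathbb Z)^2\le v(t)\le|t|$. In parts C–E, constants may depend on $T$ and on the fixed grid point, but on $\lambda$ only where indicated.

### A. Proof of Lemma 1

*Proof:* (a) Let $\phi(x)=\|x-x^\star\|^2+\sum_lv(x_l)$. Its $l$-th summand is the piecewise linear interpolant of $(t-x_l^\star)^2$ at the integers. Hence $\phi$ is convex and $\mathbb E\phi(\mathcal Q(x))=\phi(x)$. Define

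$$V_k=\frac1N\sum_i\phi(x_k^i)=\varrho_k^2+\frac1N\|\mathbf Y_k\|^2+\bar v_k,$$

where $\varrho_k=\|\bar x_k-x^\star\|$ and $\bar v_k=\frac1N\sum_{i,l}v(x_{k,l}^i)\le d/4$.

Put $y^i=(1-\beta_k)x_k^i+\beta_k\sum_ja_{ij}q_k^j$. Jensen's inequality gives $\frac1N\sum_i\mathbb E_k\phi(y^i)\le V_k$. Moreover,

$$\phi(y^i-\alpha_kg_k^i)\le\phi(y^i)-2\alpha_k\langle g_k^i,y^i-x^\star\rangle+\alpha_k^2\|g_k^i\|^2+\alpha_k\|g_k^i\|_1.$$

The vectors $g_k^i$ and $y^i$ are conditionally independent, and $\|\mathbb E_ky^i-\bar x_k\|\le\|\mathbf Y_k\|$. Assumptions 1 and 2 thus give

$$\frac1N\sum_i\mathbb E_k\langle g_k^i,y^i-x^\star\rangle\ge\mu\varrho_k^2-C\|\mathbf Y_k\|(1+\varrho_k+\|\mathbf Y_k\|).$$

By Young's inequality, for large $k$,

$$\mathbb EV_{k+1}\le(1-\mu\alpha_k)\mathbb EV_k+C_1\alpha_k(1+\mathbb E\|\mathbf Y_k\|^2).\tag{18}$$

Applying $\mathbf W$ to (4) and using Assumption 4, we also have

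$$\mathbb E\|\mathbf Y_{k+1}\|^2\le\big(1-(1-\sigma_2)\beta_k\big)\mathbb E\|\mathbf Y_k\|^2+C\beta_k^2+C\frac{\alpha_k^2}{\beta_k}(1+\mathbb EV_k).\tag{19}$$

These recursions preserve the pair of bounds $\mathbb EV_k\le M$ and $\mathbb E\|\mathbf Y_k\|^2\le\mu M/(2C_1)$ for every $M\ge\max\{1,2C_1/\mu\}$. They do so from an index $k_0$ that does not depend on $M$. Choose $M$ so that both bounds hold at $k_0$. Then $\mathbb EV_k$ is bounded, and (19) gives $\mathbb E\|\mathbf Y_k\|^2\to0$.

(b) By (5) and part (a),

$$\mathbb E\varrho_{k+1}^2\ge\mathbb E\varrho_k^2+\frac{\beta_k^2}N\mathbb E\bar v_k-C\alpha_k.$$

Subtract this from $\mathbb EV_{k+1}\le\mathbb EV_k+C\alpha_k$. For $V_k^\circ=V_k-\varrho_k^2$, we obtain

$$\mathbb EV_{k+1}^\circ\le(1-\beta_k^2/N)\mathbb EV_k^\circ+C\beta_k^2(\mathbb E\|\mathbf Y_k\|^2+\theta_k).$$

Since $\theta_k\to0$, we have $\sum_k\beta_k^2=\infty$, and hence $\mathbb EV_k^\circ\to0$. Finally, $\|x_k^i-Z_k\|^2\le CV_k^\circ$.

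(c) The vector $\hat w_k=(\beta_k/\alpha_k)w_k^i$ satisfies

$$\hat w_{k+1}=(1+\mathcal O(\alpha_k))\big((1-\beta_k)\hat w_k-\beta_kg_k^i\big).$$

Minkowski's inequality and $\alpha_k=o(\beta_k)$ show that it is bounded in $L^2$. The prefactor therefore contributes an error $\mathcal O(\alpha_k)$ in $L^2$.

Fix $M$, and unroll the recursion over the shortest block $j\le s<k$ with $\sum_s\beta_s\ge M$. On this block, $\sum_s\alpha_s$ and $\sum_s\beta_s^2$ tend to zero. Thus the prefactor errors and the gradient noise contribute $o(1)$ in $L^2$. By (5) and part (a), also $\max_s\mathbb E\|x_s^i-\bar x_k\|^2\to0$.

The weight on $\hat w_j$ is at most $e^{-M}$, and all weights sum to one. Hence $\hat w_k+\nabla f^i(\bar x_k)$ has $L^2$ norm at most $Ce^{-M}+o(1)$. Let $M\to\infty$. ■

### B. Proof of Lemma 2

*Proof:* The rates grow at most linearly, and $r_l^+-r_l^-=-\partial_lf$. For $V(z)=\|z-x^\star\|^4$, this gives

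$$\mathcal LV\le-4\mu V+C(1+V^{3/4})\le-\mu V+C.$$

By the Foster–Lyapunov criterion [15], the chain is nonexplosive and its fourth moment is bounded in time. It therefore enters a positive recurrent class almost surely, and each such class has an invariant law that integrates $V$.

It remains to exclude two disjoint nonempty closed sets. If they exist, choose $z$ and $z'$, one in each, at minimal $\ell^1$ distance. By strong convexity, some coordinate satisfies

$$(z_l-z_l')\big(\partial_lf(z)-\partial_lf(z')\big)>0.$$

Assume without loss of generality that $z_l>z_l'$. Then $\partial_lf(z)>0$ or $\partial_lf(z')<0$. Thus one of the points has a positive rate of jumping toward the other, which contradicts minimality. ■

### C. Proof of Lemma 3

*Proof:* Put $a=\theta^2\beta$, $s'=(1-\beta_k)S_k+a$, and $t=\beta_k/(Ns')$. By (6),

$$S_{k+1}+a\le s'(1+t\|\mathbf q_k\|_1).$$

Since $\|\mathbf q_k\|_1$ is an integer, $\ln(1+t\|\mathbf q_k\|_1)\le\|\mathbf q_k\|_1\ln(1+t)$. Also, $\mathbb E_k\|\mathbf q_k\|_1\le NS_k+\|\mathbf w_k\|_1$ and $s'\ge(1-\beta_k)(S_k+a)$. Therefore

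$$\mathbb E_k\ln\frac{S_{k+1}+a}{S_k+a}\le\frac{\beta_kS_k}{S_k+a}\Big[\frac{\ln(1+t)}{(1-\beta_k)t}-1\Big]+\|\mathbf w_k\|_1\ln(1+C\theta^{-2}).$$

For large $n$, the bracket is always at most $2\beta_k$. On $\{a<S_k\le\lambda\beta\}$, we have $t\ge1/(C\lambda)$, so the bracket is below a negative constant depending on $\lambda$. On that event, also $S_k/(S_k+a)\ge1/2$.

The expectations of the left side sum over $\mathcal I$ to at least $\ln a-C$. Multiplying by $\alpha/\beta=\theta\beta$ and using (9), we get

$$\alpha\sum_{\mathcal I}\mathbb P(a<S_k\le\lambda\beta)\le C_\lambda\Big(\theta\beta\ln\frac1a+\beta+\theta\ln\frac1\theta\Big)\longrightarrow0.$$

For the second assertion, (6) and Assumption 4 give

$$\mathbb E_k\|\mathbf u_{k+1}\|^2\le\|\mathbf u_k\|^2-(1-\sigma_2)\beta_k\|\mathbf W\mathbf u_k\|^2+2\beta_k\|\mathbf u_k\|\|\mathbf w_k\|+\beta_k^2(\|\mathbf w_k\|^2+\|\mathbf x_k\|_1).$$

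Let $\rho_k=\|\mathbf u_k\|^2+\lambda^2\beta^2\ge2\lambda\beta\|\mathbf u_k\|$. By concavity of the logarithm,

$$\mathbb E_k\ln\frac{\rho_{k+1}}{\rho_k}\le-(1-\sigma_2)\beta_k\frac{\|\mathbf W\mathbf u_k\|^2}{\rho_k}+C\Big(\frac\beta\lambda+\|\mathbf w_k\|+\|\mathbf w_k\|^2\Big).$$

Summing as before yields

$$\limsup_n\sum_{\mathcal I}\alpha_k\,\mathbb E\frac{\|\mathbf W\mathbf u_k\|^2}{\rho_k}\le\frac C\lambda.\tag{20}$$

Suppose that $S_k>\lambda\beta$, so that $\|\mathbf u_k\|>\lambda\beta$ and $\rho_k\le2\|\mathbf u_k\|^2$. If both $\|\mathbf W\mathbf u_k\|$ and $\|\mathbf w_k\|$ are at most $\|\mathbf u_k\|/(4\sqrt N)$, the mean of $\mathbf u_k$ exceeds their sum in absolute value. Then $\Omega_k^+$ or $\Omega_k^-$ occurs.

By (20) and Markov's inequality, failure of the first bound contributes at most $C/\lambda+o(1)$ to $\sum_{\mathcal I}\alpha_k\mathbb P(\cdot)$. Failure of the second is rare by (9). Combine this with the first assertion and let $\lambda\to\infty$. ■

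### D. Proof of Lemma 4

*Proof:* Double stochasticity gives $\tilde S_k^+-\tilde S_k^-=S_{k+1}^+-S_{k+1}^-$. Together with convexity of $t\mapsto t^\pm$, this shows that

$$J_k\triangleq\tilde S_k^+-S_{k+1}^+=\tilde S_k^--S_{k+1}^-\ge0.$$

Put $M_k=\min\{S_k^+,S_k^-\}$ and $\tilde M_k=\min\{\tilde S_k^+,\tilde S_k^-\}$. Then $\tilde M_k=M_{k+1}+J_k$, so

$$\sum_{\mathcal I}\mathbb EJ_k\le\mathbb EM_n+\sum_{\mathcal I}\mathbb E[\tilde M_k-M_k].$$

The first term tends to zero because $M_n\le\|\mathbf W\mathbf u_n\|$. By (10) and its mirror image, $\mathbb E_k\tilde M_k-M_k\le\beta_k\|\mathbf w_k\|$. Rare events therefore contribute at most $o(1)$ to the sum. On $\Omega_k^\pm$, we have $\tilde M_k=M_k=0$.

It remains to consider $\Omega_k^0$. The integers $n^\pm=\|\mathbf q_k^\pm\|_1$ are conditionally independent, since they depend on disjoint sets of agents. Their conditional means sum to $\|\mathbf x_k\|_1$. If both integers vanish, then $\tilde M_k\le M_k$. In general,

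$$\tilde M_k-M_k\le S_k1\{n^++n^->0\}+\beta_k\min\{n^+,n^-\}\le S_k(n^++n^-)+\beta_kn^+n^-.$$

On $\Omega_k^0$, we have $\|\mathbf x_k\|_1\le N\theta^2\beta+\|\mathbf w_k\|_1$. Hence (9) gives

$$\mathbb E\big[(\tilde M_k-M_k)1_{\Omega_k^0}\big]\le C(\theta^3\beta^2+\theta^2\beta^3)=o(\alpha).$$

By Lemma 3, $J_k\simeq0$. This proves $S_{k+1}^+\simeq\tilde S_k^+$ and the first relation in (11).

Finally, $\delta_k=0$ on $\Omega_k^-$, and $\delta_k=\frac{\beta_k}N\mathbf 1^T\mathbf w_k$ on $\Omega_k^+$. On $\Omega_k^0$, it equals $\frac{\beta_k}N\|\mathbf w_k^+\|_1+\mathcal O(\theta\alpha)$. Lemmas 1 and 3 give the second relation. ■

### E. Proof of Lemma 5

*Proof:* By reflection, it suffices to treat the sign $+$. If $\mathcal E(b)<\infty$, put $\gamma_k=2N\theta_k$. In the exceptional case $K=\infty$, $b=0$, put $\gamma_k=1/\ln(1/\beta)$, which is $o(\theta)$. Define $\psi_k$ on $[0,\infty)$ by

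$$\psi_k(0)=0,\qquad\psi_k'(s)=\int_0^{\gamma_k(-\ln(s+\beta))^+}e^{tb}\,dt.$$

In both cases, the integrand and the integral are uniformly bounded. For $s<1-\beta$,

$$b\psi_k'(s)=(s+\beta)^{-\gamma_kb}-1,\qquad\psi_k''(s)=-\gamma_k(s+\beta)^{-1-\gamma_kb},\tag{21}$$

and $\psi_k$ is constant for larger $s$. Thus, away from $s=1-\beta$,

$$|\psi_k''(s)|\le\frac{C\theta}{s+\beta},\qquad|\psi_k'''(s)|\le\frac{C\theta}{(s+\beta)^2}.$$

We also have $\psi_k'(s)\le C\theta(-\ln s)^+$ and $|\gamma_{k+1}-\gamma_k|\le C\theta\alpha$. Since $(-\ln s)^+$ is integrable,

$$0\le\psi_k\le C\theta,\qquad|\psi_{k+1}-\psi_k|\le C\theta\alpha.\tag{22}$$

Uniformly on the window, $\psi_k'(0)\to\mathcal E(b)$ in the first case. In the exceptional case, $\psi_k'(0)=1$.

Write $s_k=S_k^+$ and $\eta_k=\tilde S_k^+-s_k\ge-\beta_ks_k$. Lemma 4 and (22) give

$$\Psi_k\triangleq\mathbb E_k\psi_{k+1}(s_{k+1})-\psi_k(s_k)\simeq\psi_k'(s_k)\delta_k+\Gamma_k,\tag{23}$$

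where $\Gamma_k=\mathbb E_k[\psi_k(s_k+\eta_k)-\psi_k(s_k)-\psi_k'(s_k)\eta_k]$. Taylor's formula gives $|\Gamma_k|\le C\theta\,\mathbb E_k\eta_k^2/(s_k+\beta)$.

Let $\omega_k$ be the average of $v$ over the entries of $\mathbf u_k^+$. Then $\omega_k\le s_k$, and $\mathbb E\omega_k\to0$ by Lemma 1. Independence of the roundings gives

$$\mathbb E_k\eta_k^2=\frac{\beta_k^2}N\omega_k+\mathcal O\big(\beta^2(\|\mathbf w_k\|+\|\mathbf w_k\|^2)\big).\tag{24}$$

After multiplication by $\theta/\beta$, the error in (24) has expectation $\mathcal O(\theta\alpha)$. Up to a negligible term, therefore,

$$|\Gamma_k|\le C\alpha\,\omega_k/(s_k+\beta)\le C\alpha.$$

In particular, rare events can be discarded in (23). Fix $\lambda>4N$. By Lemma 3 and (9), only the following four cases remain.

1. On $\Omega_k^-$, we have $s_k=\eta_k=0$, so the right side of (23) vanishes.

2. On $\{s_k\ge1/\lambda\}$, we have $\psi_k'(s_k)\le C_\lambda\theta$ and $\omega_k/(s_k+\beta)\le\lambda\omega_k$. Both terms in (23) are negligible.

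3. On $\Omega_k^0$, we have $\omega_k/(s_k+\beta)\le\theta^2$, so $\Gamma_k$ is negligible. Also, $\psi_k'(s_k)=\psi_k'(0)+\mathcal O(\theta^3)$.

4. On $\Omega_k^+\cap\{\lambda\beta<s_k<1/\lambda,\ \|\mathbf w_k\|\le1\}$, we have $|\eta_k|\le C\beta$ and $\omega_k=s_k(1+\mathcal O(1/\lambda))$. A third-order expansion gives
$$\Gamma_k=\Big(\tfrac12\psi_k''(s_k)+\mathcal O\Big(\frac{\theta}{\lambda s_k}\Big)\Big)\mathbb E_k\eta_k^2.$$
By (21) and (24), up to a negligible term,
$$\Gamma_k=-\frac{\gamma_k\beta_k^2}{2N}(s_k+\beta)^{-\gamma_kb}+\mathcal O(\alpha/\lambda).\tag{25}$$

We now localize the other coordinates with $G_k=\prod_{l'\ne l}H_{k,l'}$, defined from (13). By Lemma 1, in the product $G_k\Psi_k$ we may replace $G_k$ by the indicator that $Z_{k,l'}=z_{l'}$ for all $l'\ne l$.

In cases 3 and 4, every entry of $\mathbf u_k$ has absolute value at most $1/4$. Hence $Z_{k,l}=z_l$ there, up to a rare event. Conversely, $\{Z_k=z\}\cap\Omega_k^+$ is contained in case 4 up to a rare event. On $\{Z_k=z\}$, Lemma 4 replaces $\delta_k$ by $\alpha_km^+$ in case 3 and by $\alpha_kb$ in case 4.

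If $\gamma_k=2N\theta_k$, the powers of $s_k+\beta$ in (21) and (25) cancel. Case 4 then contributes $-\alpha_k+\mathcal O(\alpha/\lambda)$, and

$$\sum_{\mathcal I}\mathbb E[G_k\Psi_k]=\mathcal E(b)m^+p^0-p^++\mathcal O(1/\lambda)+o(1).\tag{26}$$

In the exceptional case, $b=0$ and $\gamma_k\beta_k^2=o(\alpha)$. The right side of (26) is then replaced by $m^+p^0+\mathcal O(1/\lambda)+o(1)$.

It remains to show that the left side of (26) tends to zero. The variables $G_{k+1}$ and $s_{k+1}$ are conditionally independent. Consequently,

$$\mathbb E[G_k\Psi_k]=\mathbb E\big[G_{k+1}\psi_{k+1}(s_{k+1})-G_k\psi_k(s_k)\big]-\mathbb E\big[(\mathbb E_kG_{k+1}-G_k)\psi_{k+1}(s_{k+1})\big].$$

Each $H_{k,l'}$ is a linear combination of three quantities of the form $S_k^+$. Lemma 4 and independence across coordinates thus give $\sum_{\mathcal I}\mathbb E|\mathbb E_kG_{k+1}-G_k|\le C$. By (22), both the telescoping term and the last term sum to $\mathcal O(\theta)$. Letting $n\to\infty$ and then $\lambda\to\infty$ proves the lemma. ■
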